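# THE SIZE OF THE ADAPTIVE HAAR TEST UNDER ARBITRARY ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spokoiny's adaptive Haar test of linearity uses a critical value computed for Gaussian errors, which is known to be justified under six moments. We show that no moments are needed. For the dyadic equidistant design, the largest size of the nominal level $\alpha$ test over all exchangeable errors is $\alpha+(1-\alpha+o(1))/(2\log\log n)$. We also characterize the i.i.d. errors for which the size tends to $\alpha$. Finite variance is neither necessary nor sufficient.

**AMS Subject Classification.** 62G10; Secondary 62G35, 60F05.

*Keywords and phrases:* adaptive test, Haar basis, linear hypothesis, exchangeable errors, self-normalization.

## 1. Introduction

Consider the regression model

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,\tag{1.1}$$

with a deterministic design, and the hypothesis that $f$ is linear. Spokoiny (2001) tests it by forming a Studentized $\chi^2$-type statistic $T_j$ at every level $j$ of the Haar decomposition and rejecting when $\max_j|T_j|$ is large. The maximum provides adaptation to the unknown smoothness of $f$, at the price of a critical value of order $\sqrt{\log\log n}$, cf. Spokoiny (1996). This critical value is computed as if the errors were Gaussian. Theorem 3.2 of Spokoiny (2001) justifies doing so for i.i.d. errors with six bounded moments. We ask how large the probability of a false rejection can be when nothing is known about the error distribution.

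The theory of related maximum tests does not cover this question. Fan and Huang (2001) and Baraud, Huet and Laurent (2003) work with normal errors. Horowitz and Spokoiny (2001) and Guerre and Lavergne (2005) allow heteroscedasticity but require more than four moments. Moment conditions can be avoided by calibrating a test through sign changes or permutations of the data, see Durot and Rozenholc (2006) and Kim, Balakrishnan and Wasserman (2022), but this says nothing about the Gaussian critical value. For a single statistic the robustness of that value is a classical subject. We refer to Efron (1969) for the $t$-test under symmetry, to Xia et al. (2026) for the $F$-test with a random design, and to Dong, Heiny and Yao (2026) for one self-normalized quadratic form in heavy-tailed variables.

One would expect a negative answer, since the individual statistics are not robust. The nominal 5% test based on the finest Haar level has worst-case size above 19% in the limit (Remark 3.1).

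The aim of this paper is to show that taking the maximum repairs this defect. For the dyadic equidistant design, the worst-case size over *all* exchangeable errors tends to the nominal level, and we find the excess with its exact constant. We also give a formula for the size under any exchangeable law, and a necessary and sufficient condition for the test to be asymptotically exact under i.i.d. errors. The condition plays the part that the criterion of Einmahl (1989) plays in the Darling–Erdős theorem for sums; see also Csörgő, Szyszkowicz and Wang (2003). A variant of the test is valid for every design.

The mechanism is as follows. Suppose two errors carry fractions $y_a$ and $y_b$ of the total sum of squares. They contribute about $\pm(2^{j+1}y_ay_b)^{1/2}$ to $T_j$ if they fall in the same dyadic cell, which has probability about $2^{-j}$. At coarse levels the contribution is small, and at fine levels it is absent. So every pair disturbs the normal approximation at only a few levels. A fixed critical value feels this disturbance, while a growing one does not.

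Section 2 recalls the test and Section 3 states the results. They are proved in Section 4, with the help of some general lemmas given in the Appendix.

## 2. Testing procedure

### 2.1. Preliminaries

Let $X_i=(i-1/2)/n$. The test uses the levels $j=0,\dots,L-1$, where $L=L(n)$ satisfies

**(A)** $2^L$ divides $n$, $\ L2^{L-1}\le n$, and $L/\log_2n\to1$.

Spokoiny's choice is

$$L=1+\lfloor\log_2n-\log_2\log_2n\rfloor,\tag{2.1}$$

which fulfills (A) when $n$ runs through the powers of two. Other sample sizes and designs are treated in Section 3.3.

At level $j$ the indices $1,\dots,n$ are divided into $N_j=2^j$ consecutive *cells* of size $m_j=n2^{-j}$. We drop the subscript when the level is clear. By (A),

$$\sum_{j<L}m_j^{-1}\le 2L^{-1},\qquad \sum_{j<L}m_j^{-1/2}\le 4L^{-1/2}.\tag{2.2}$$

The Haar vector of a cell equals $m^{-1/2}$ on its left half, $-m^{-1/2}$ on its right half, and zero elsewhere. Let $\Psi_j$ be the $n\times N_j$ matrix of the Haar vectors of level $j$, and put $P_j=\Psi_j\Psi_j^\top$.

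### 2.2. Test statistic and critical value

Regress $Y$ on the constant, the design vector $X$ and the Haar vectors of levels $0,\dots,j$. Let $\widehat\theta_j$ be the vector of fitted coefficients of level $j$, and let $V_j$ be its covariance matrix under standard normal errors. With the variance estimate of Gasser et al. (1986),

$$\widehat\sigma^2=\frac1{6(n-2)}\sum_{i=2}^{n-1}(Y_{i-1}-2Y_i+Y_{i+1})^2,$$

define

$$T_j=\frac{\|\widehat\theta_j\|^2-\widehat\sigma^2\operatorname{tr}V_j}{\widehat\sigma^2\sqrt{2\operatorname{tr}V_j^2}},\qquad T^*=\max_{j<L}|T_j|,\qquad \phi^*=\mathbf 1(T^*>\lambda).$$

If $\widehat\sigma=0$, the hypothesis is accepted. The level $\alpha\in(0,1)$ is fixed, and $\lambda=\lambda_n$ is the $(1-\alpha)$-quantile of $T^*$ for $f=0$ and standard normal errors. This is Spokoiny's test, with the Monte-Carlo quantile replaced by the exact one.

## 3. Main results

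From now on $f$ is linear. The error vector $\xi$ is only assumed to be exchangeable, and its law may depend on $n$.

### 3.1. Worst-case size

**Theorem 3.1.** *Under (A),*

$$\sup \mathbf P(\phi^*=1)=\alpha+\frac{1-\alpha+o(1)}{2\log\log n},\qquad n\to\infty,$$

*where the supremum is over all exchangeable laws of $\xi$. The same expansion holds for the supremum over i.i.d. errors with mean zero and variance one.*

The second term decays very slowly, so the theorem should not be read as a promise of accuracy at moderate $n$.

*Remark 3.1.* The maximum over levels is essential. For a fixed $z>1$, the test $\mathbf 1(|T_{L-1}|>z)$ has worst-case size at least $z^{-2}-z^{-4}-o(1)$, see the end of Section 4.5. For $z=1.96$ this exceeds $0.19$.

### 3.2. Size under a given distribution

Put $S^2=\sum_a(\xi_a-\bar\xi)^2$. If $S=0$ the test accepts. Otherwise it depends only on the numbers $w_a=(\xi_a-\bar\xi)/S$, which satisfy

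$$\sum_aw_a=0,\qquad\sum_aw_a^2=1.\tag{3.1}$$

Given their unordered collection, they appear in uniformly random order. Denote this conditional law by $\mathbf P_w$, and define

$$y_a=w_a^2,\qquad v_j=\sum_{a\ne b}y_ay_b\,\mathbf 1(2^jy_ay_b\le1),\qquad D(w)=\frac1L\sum_{j<L}L^{\,v_j-1}.$$

Sums over $a\neq b$ run over ordered pairs. Clearly $1\ge v_0\ge v_1\ge\dots\ge0$ and $D(w)\le1$.

**Theorem 3.2.** *Under (A), uniformly in $w$ satisfying (3.1),*

$$\mathbf P_w(\phi^*=1)=1-(1-\alpha)^{D(w)}+o(1).$$

To first order, therefore, non-normality can only make the test conservative. The next result says when it does.

**Theorem 3.3.** *Let the errors be i.i.d. with a fixed non-degenerate law, and put $H(x)=\mathbf E\,\xi_1^2\mathbf 1(|\xi_1|\le x)$. Let $n$ run through the powers of two and let (A) hold. Then $\mathbf P(\phi^*=1)\to\alpha$ if and only if*

$$\frac{H(x^2)}{H(x)}=1+o\Big(\frac1{\sqrt{\log\log x}}\Big),\qquad x\to\infty.\tag{3.2}$$

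*Remark 3.2.* Condition (3.2) holds if $\mathbf E\,\xi_1^2\sqrt{\log\log(3+|\xi_1|)}<\infty$. It also holds for a density proportional to $|x|^{-3}/\log|x|$ at infinity, which has infinite variance. It fails for the following law with finite variance. Take $\log\log x_k=4^k$, $k\ge1$, give each of $\pm x_k$ the mass $2^{-k-1}x_k^{-2}$, and put the remaining mass at zero. Then $H(x_k)-H(\sqrt{x_k})=(\log\log x_k)^{-1/2}$.

### 3.3. Irregular designs

The balance of the cells in (A) can be enforced for any design. Number the observations in a fixed order, for instance by increasing $X_i$, and build $P_j$ on the indices as in Section 2.1. Take $L$ from (2.1) and discard fewer than $2^L$ observations, chosen in advance, so that (A) holds. The discarded fraction is at most $2/\log_2n$.

Let the hypothesis be that $(f(X_i))_{i\le n}$ lies in a linear space $\mathcal L\subset\mathbb R^n$ containing the constants, and let $\widehat e$ be the least squares residual. Put

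$$\widetilde T_j=2^{-(j+1)/2}\big(n\|P_j\widehat e\|^2/\|\widehat e\|^2-2^j\big).$$

The test $\widetilde\phi$ rejects if $\widehat e\neq0$ and $\max_{j<L}|\widetilde T_j|$ exceeds its $(1-\alpha)$-quantile under normal errors.

**Theorem 3.4.** *Fix $d$. Under (A) and the hypothesis, Theorem 3.2 holds for $\widetilde\phi$, uniformly over all such $\mathcal L$ with $\dim\mathcal L\le d$. In particular, the supremum of the size of $\widetilde\phi$ over all these spaces and all exchangeable errors tends to $\alpha$. Theorem 3.3 also holds for $\widetilde\phi$.*

No condition on the spacings or the leverages of the design is involved.

## 4. Proofs

Unless stated otherwise, we fix $w$ and write $\mathbf P$ for $\mathbf P_w$. All constants $C$ and all remainder terms are uniform in $w$, and $n$ is large.

Let $F(v,t)=\mathbf P(\sqrt v\,|Z|>t)$, where $Z$ is standard normal with density $\varphi$. We first work with any thresholds $t=t_n$ for which $LF(1,t)$ is bounded away from $0$ and $\infty$. Then $t^2\sim2\log L$ and $\varphi(t)\le Ct/L$. Every negative power of $L$ is thus of smaller order than every negative power of $t$. An event is called *negligible* if its probability is $o(t^{-2})$.

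We shall use the bound

$$|F(v',s)-F(v,t)|\le Ct^{-3}/L\tag{4.1}$$

for $v,v'\in[0,1+t^{-5}]$, $|v-v'|\le t^{-5}$ and $|s-t|\le2t^{-4}$. Indeed, in this range $x=s/\sqrt v\ge t-Ct^{-4}$. Hence $|\partial_sF|=2x\varphi(x)/s\le Ct/L$ and $|\partial_vF|=x^3\varphi(x)/s^2\le Ct^2/L$.

### 4.1. Generating the permutation level by level

Think of $w_a$ as attached to an *item* $a$, and start with all items in the cell of level $0$. Step $j=0,\dots,L-1$ has two stages.

1. The items of every cell of level $j$ are matched uniformly at random into *couples*.
2. Each couple $p=\{a,b\}$, $a<b$, receives an independent fair sign $\varepsilon_p$. If $\varepsilon_p=1$, then $a$ goes to the left half of the cell and $b$ to the right half. Otherwise they go the opposite way.

At the end, the items within each final cell are ordered at random. By symmetry, the resulting vector $\omega$ is a uniform rearrangement of $w$. Representing a random split by couples and signs is a known symmetrization device, cf. Dümbgen (1998) and Kim et al. (2022). Here it is applied afresh at every level.

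Let $\mathcal F_j$ be the history before step $j$, and let $\mathcal G_j$ include in addition the couples of step $j$. Write $a\sim_jb$ if $a$ and $b$ share a cell of level $j$. For two different pairs,

$$\mathbf P(a\sim_jb)=\frac{m_j-1}{n-1}\le2^{-j},\qquad \mathbf P(a\sim_jb,\ a'\sim_kb')\le\frac n{n-3}\,2^{-j-k}.\tag{4.2}$$

For the second bound, take $b'\notin\{a,b\}$ and condition on the positions of $a,b,a'$.

For a couple $p=\{a,b\}$ put $\delta_p=w_a-w_b$, $y_p=y_a+y_b$ and $c_p=w_aw_b$. Then $\delta_p^2=y_p-2c_p\le2y_p$. With $I$ running over the cells of level $j$, define

$$T_j^\circ=\frac{n\|P_j\omega\|^2-N}{\sqrt{2N}},\qquad Q_j=\sqrt{2N}\sum_I\sum_{p<q\text{ in }I}\varepsilon_p\varepsilon_q\delta_p\delta_q .$$

The Haar coefficient of the cell $I$ is $m^{-1/2}\sum_{p\text{ in }I}\varepsilon_p\delta_p$, and $\sum_py_p=1$. Therefore

$$T_j^\circ=Q_j-\sqrt{2N}\sum_pc_p.\tag{4.3}$$

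Given $\mathcal G_j$, the variable $Q_j$ is a quadratic form in independent signs.

### 4.2. Effect of the slope and of the variance estimate

**Lemma 4.1.** *Outside a negligible event, for all $j<L$ one has $|T_j^\circ-Q_j|\le L^{-1/4}$ and $T_j=\beta_j(Q_j+e_j)$, where*

$$0<\beta_j\le1+o(1),\qquad|\beta_j-1|+|e_j|\le Ct^{1/2}(2^{-j/4}+L^{-1/4}).$$

*Proof.* Let $r$ be the residual of $X$ after subtracting its means over the cells of level $j+1$. Put $z=r/\|r\|$, $u=P_jX/\|P_jX\|$ and $\kappa=\|P_jX\|^2/\|r\|^2$. Direct calculation gives

$$\|r\|^2=\frac{m_{j+1}^2-1}{12n},\qquad\|P_jX\|^2=\frac{3m_{j+1}^2}{12n}.$$

Hence $\kappa\le4$ and $z_i^2\le3/n$. Also $u_i^2=1/n$.

By invariance we may take $Y=\omega$. The fitted slope is $\langle z,\omega\rangle/\|r\|$, so

$$\widehat\theta_j=\Psi_j^\top\big(\omega-\sqrt\kappa\,\langle z,\omega\rangle u\big),\qquad V_j=\mathrm{Id}+\kappa\,\Psi_j^\top uu^\top\Psi_j .$$

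Put $\gamma=n\widehat\sigma^2$ and $R_j=n\kappa\langle z,\omega\rangle^2-2n\sqrt\kappa\,\langle z,\omega\rangle\langle u,\omega\rangle$. We obtain

$$\gamma\Big(1+\frac{2\kappa+\kappa^2}N\Big)^{1/2}T_j=T_j^\circ+\frac{R_j-\gamma\kappa}{\sqrt{2N}}-(\gamma-1)\sqrt{N/2}.\tag{4.4}$$

Both $u$ and $z$ change sign under $i\mapsto n+1-i$. Independent random swaps of $\omega_i$ and $\omega_{n+1-i}$ preserve the law of $\omega$. They turn $\sqrt n\langle u,\omega\rangle$ and $\sqrt n\langle z,\omega\rangle$ into linear forms in signs with conditional variance at most $6$. By Khintchine's inequality $\mathbf E|R_j|^6\le C$. Thus $|R_j|\le t^{1/2}2^{j/4}$ for all $j$, except with probability $Ct^{-3}$.

In the quadratic form $(n-2)\widehat\sigma^2$, all diagonal coefficients equal one, apart from four which lie in $[0,1]$. There are fewer than $2n$ off-diagonal terms, with coefficients bounded by $4/3$. Since $\mathbf E\omega_i^4\le1/n$, Lemma 5.1 gives $\mathbf E(\gamma-1)^2\le C/n$. It also gives $\mathbf E(\sum_pc_p)^2\le C/n$ at every level. By (2.2) and Chebyshev's inequality, $2^{L/2}|\gamma-1|$ and all the variables $\sqrt{2N}|\sum_pc_p|$ are at most $L^{-1/4}$, except with probability $CL^{-1/2}$. The lemma follows from (4.3) and (4.4). □

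### 4.3. Collisions and conditional variances

For $B\ge1$, call $\{a,b\}$ a *$B$-collision* if $a\sim_jb$ at some level $j<L$ with $2^jy_ay_b>B$. Let $\nu(B)$ be the number of $B$-collisions. The cells are nested, so only the first such level matters, and at this level $2^{-j}<y_ay_b/B$. By (4.2),

$$\mathbf E\nu(B)\le\frac1{2B},\qquad\mathbf E\,\nu(B)(\nu(B)-1)\le\frac1{B^2}.\tag{4.5}$$

Define

$$\widehat v_j=\mathbf E(Q_j^2\mid\mathcal G_j)=N\sum_I\sum_{p\ne q\text{ in }I}\delta_p^2\delta_q^2,$$

$$U_j(B)=N\sum_{a\ne b}y_ay_b\,\mathbf 1(a\sim_jb,\ Ny_ay_b\le B).$$

**Lemma 4.2.** *Outside a negligible event,*

$$\sum_{j<L}(\widehat v_j-v_j)^2\le t^6,\qquad\max_{j<L}U_j(t^{3/2})\le1+t^{15/8}.$$

*Proof.* Apply Lemma 5.2 and sum a geometric series for each pair $a,b$. This gives

$$\sum_j\operatorname{Var}U_j(B)\le C\sum_{a\ne b}y_ay_b\sum_j2^jy_ay_b\,\mathbf 1(2^jy_ay_b\le B)\le CB.\tag{4.6}$$

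As $\mathbf EU_j(B)\le1$, the second assertion fails with probability at most $Ct^{3/2-15/4}=Ct^{-9/4}$.

Since $1-1/m\le N\,\mathbf P(a\sim_jb)\le1$, we also have

$$\sum_j|\mathbf EU_j(B)-v_j|\le\sum_jm_j^{-1}+\sum_{a\ne b}y_ay_b\,\#\{j:1<2^jy_ay_b\le B\}\le C+\log_2B.\tag{4.7}$$

Next, the identity $\delta_p^2=y_p-2c_p$ yields

$$\widehat v_j-U_j(\infty)=-2N\sum_p(\delta_p^2+y_p)\sum_{q}{}'c_q-2N\sum_pc_p^2,$$

where $\sum'$ runs over the other couples in the cell of $p$. To compute expectations, we may regard the couples as neighbouring positions in a uniform arrangement. Given the two items of $p$, Lemma 5.1 applied to the remaining $n-2$ values bounds the second moment of $\sum'c_q$ by $Cm/n^2$. Moreover, $\sum_p(\delta_p^2+y_p)\le3$ and $\mathbf E\sum_pc_p^2\le1/n$. Hence $\mathbf E|\widehat v_j-U_j(\infty)|\le Cm^{-1/2}$. By (2.2), $\sum_j|\widehat v_j-U_j(\infty)|\le1$ outside a negligible event.

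Now take $B=t^3$. By (4.5), $U_j(\infty)=U_j(B)$ for all $j$, except with probability $t^{-3}$. By (4.6), $\sum_j(U_j(B)-\mathbf EU_j(B))^2\le t^6/4$, except with probability $Ct^{-3}$. Together with (4.7), the triangle inequality in $\ell^2$ gives the first assertion. □

Order the couples in each cell by decreasing $|\delta_p|$, and call the first one *leading*. Let $\rho_j$ be the quantity (5.2) of the Appendix for the form $Q_j$ with this order, computed given $\mathcal G_j$. It measures the distance of $Q_j$ from normality. A single $\rho_j$ need not be small, but their sum over all $L$ levels is at most a power of $\log L$.

**Lemma 4.3.** *Outside a negligible event, $\sum_{j<L}\rho_j\le t^4$.*

*Proof.* We show that

$$\mathbf E\Big[\mathbf 1(\nu(B)=0)\sum_j\rho_j\Big]\le C\sqrt B.\tag{4.8}$$

The lemma then follows from (4.5) and Markov's inequality with $B=t^3$.

Fix $j$ and suppose that $\nu(B)=0$. Every cell contains at most one item with $y_a>(B/N)^{1/2}$. So every non-leading couple satisfies $\delta_q^2\le\vartheta:=4(B/N)^{1/2}$.

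Let $s_k$ be the sum of $\delta_{p_1}^2\cdots\delta_{p_k}^2$ over all $k$-tuples of distinct couples lying in a common cell. Any $k$ given items share a cell with probability at most $N^{1-k}$. Hence, unconditionally, $\mathbf Es_k\le2^kN^{1-k}$.

In the notation of Section 5.2, with sums restricted to the cell of $q$,

$$\ell_q=\sqrt{2N}\,\delta_q\sum_{p<q}\varepsilon_p\delta_p,\qquad h_q=\sqrt{2N}\,\delta_q\sum_{p\ne q}\varepsilon_p\delta_p.$$

For a leading couple $\ell_q=0$. For $p\neq r$ in one cell, the coefficient of $\varepsilon_p\varepsilon_r$ in $\Gamma=\sum_q\ell_qh_q$ is at most $4N|\delta_p\delta_r|\sum_q\delta_q^2$ in modulus. Here $q$ runs over the non-leading couples of that cell other than $p$ and $r$. Squaring and summing, we get

$$\|\Gamma-\widehat v_j\|_2\le CN(s_4+\vartheta s_3)^{1/2}.$$

The right side has expectation at most $C(N^{-1}+\vartheta)^{1/2}\le C(B/N)^{1/4}$.

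For the other part of $\rho_j$, use $\|\ell_q\|_2\le\|h_q\|_2$ and

$$\Big(\sum_{p\ne q}\delta_p^2\Big)^{3/2}\le\sum_{p\ne q}|\delta_p|^3+\sum_{p\ne q}\delta_p^2\Big(\sum_{r\ne p,q}\delta_r^2\Big)^{1/2}.$$

Only non-leading $q$ contribute, so the Cauchy–Schwarz inequality gives

$$\sum_q\|\ell_q\|_2\|h_q\|_2^2\le(2N)^{3/2}\sum_I\sum_{p\ne q\text{ in }I}|\delta_p\delta_q|^3+(2N)^{3/2}(\vartheta s_2s_3)^{1/2}.$$

The last term has expectation at most $C(B/N)^{1/4}$. Since $|\delta_p|^3\le4(|w_a|^3+|w_b|^3)$, the expectation of the first term on $\{\nu(B)=0\}$ is at most

$$C\sum_{a\ne b}y_ay_b\,(Ny_ay_b)^{1/2}\,\mathbf 1(Ny_ay_b\le B).$$

Summing these bounds over $N=2^j$ proves (4.8). □

### 4.4. Structure of the rejection event

Put $\Lambda_k=\sum_{j<k}F(v_j,t)$. The next result says that a rejection is caused either by a Gaussian fluctuation or by one large collision.

**Proposition 4.1.** *There are events $A_1\subset\dots\subset A_L$ with $A_k\in\mathcal F_k$ such that, uniformly in $k$,*

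$$\mathbf P(A_k)=1-e^{-\Lambda_k}+o(t^{-2}).\tag{4.9}$$

*Moreover, for every fixed $\eta\in(0,1)$, up to negligible events,*

$$A_L\subset\{T^*>t\}\subset A_L\cup\{\nu((1-\eta)t^2/2)\ge1\}.\tag{4.10}$$

*Proof.* Call level $j$ *regular* if $j\ge\log_2L$ and $|\widehat v_j-v_j|\le t^{-5}$. This property is $\mathcal G_j$-measurable. By Lemma 4.2, outside a negligible event there are at most $2t^{16}$ irregular levels.

*Regular levels.* Let $s=t\pm t^{-4}$ and

$$p_j=\mathbf P(j\text{ is regular},\ |Q_j|>s\mid\mathcal G_j).$$

Approximate $\mathbf 1(|x|>s)$ from above and from below by smooth functions $g$ with transition zones of width $t^{-4}$. They can be chosen so that

$$|g''(x)|+|g'''(x)|\le Ct^{12}\mathbf 1(|x|\ge t/2)\le Ct^{-8}|x|^{20}.$$

Lemma 5.3 and (4.1) show that at every regular level

$$|p_j-F(v_j,t)|\le Ct^{-3}/L+Ct^{-8}\rho_j.$$

At an irregular level $p_j=0$ and $F(v_j,t)\le C/L$. By Lemma 4.3, outside a negligible event, $\sum_{j<k}p_j=\Lambda_k+O(t^{-3})$ and $\max_jp_j\le Ct^{-4}$. Hence $\prod_{j<k}(1-p_j)=e^{-\Lambda_k}+O(t^{-3})$. By Lemma 5.4, both events

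$$A_k^\pm=\{|Q_j|>t\pm t^{-4}\text{ for some regular }j<k\}$$

satisfy (4.9).

Take $A_k=A_k^-$. Then $A_L\setminus A_L^+$ is negligible. On the event of Lemma 4.1, at a regular level,

$$|Q_j|>t+t^{-4}\ \Longrightarrow\ |T_j|>t\ \Longrightarrow\ |Q_j|>t-t^{-4}.$$

So $A_L$ coincides, up to a negligible event, with a rejection at some regular level.

*Irregular levels.* Let $B_0=t^{3/2}$ and write $Q_j=Q_j'+Q_j''$. Here $Q_j''$ collects the terms $\{p,q\}$ for which $Ny_ay_b>B_0$ for some $a\in p$ and $b\in q$.

The conditional variance of $Q_j'$ is at most $4U_j(B_0)$. On the event of Lemma 4.2, inequality (5.1) with $k=320$ gives

$$\mathbf P(|Q_j'|>\eta t/4\mid\mathcal G_j)\le C_\eta(t^{15/16}/t)^{320}=C_\eta t^{-20}.$$

The sum of these probabilities over the irregular levels is $O(t^{-4})$. By Lemma 5.4, outside a negligible event, $|Q_j'|\le\eta t/4$ at all irregular levels.

By (4.5), the event $\nu(B_0)\ge2$ is negligible. Outside it, $Q_j''$ has at most one term. If this term has $p=\{a,a'\}$ and $q=\{b,b'\}$, with $\{a,b\}$ the collision, then the other three cross pairs are not $B_0$-collisions. Thus

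$$|Q_j''|\le\sqrt{2Ny_ay_b}+3\sqrt{2B_0}.$$

If also $\nu((1-\eta)t^2/2)=0$, this is at most $(1-\eta/2+o(1))t$. Lemma 4.1 then gives $|T_j|\le(1-\eta/4+o(1))t<t$ at every irregular level. This proves (4.10). □

We can now locate the critical value. Put $\Lambda=-\log(1-\alpha)$. For normal errors, $\max_ay_a\le Cn^{-1}\log n$ with probability $1-O(1/n)$. In that case there are no collisions, and $v_j\ge1-Cn^{-1}\log n$ for all $j<L$. By Proposition 4.1 and (4.1), the probability of $\{T^*>t\}$ under normal errors is

$$1-e^{-LF(1,t)}+o(t^{-2}).$$

Apply this to the two thresholds with $LF(1,t)=\Lambda\pm\epsilon/\log L$, where $\epsilon>0$ is arbitrary. For large $n$ they enclose $\lambda$, and so

$$LF(1,\lambda)=\Lambda+o(\lambda^{-2}),\qquad\lambda^2\sim2\log L\sim2\log\log n.\tag{4.11}$$

From now on $t=\lambda$.

### 4.5. Proof of Theorem 3.1

*Upper bound.* It suffices to bound $\mathbf P_w(\phi^*=1)$ uniformly in $w$. Fix $\eta\in(0,1)$ and let $B=(1-\eta)\lambda^2/2$. By Proposition 4.1,

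$$\mathbf P(\phi^*=1)\le1-e^{-\Lambda_L}+\mathbf P(\nu(B)\ge1,\ A_L^c)+o(\lambda^{-2}).\tag{4.12}$$

Since $v_j\le1$, (4.11) gives $1-e^{-\Lambda_L}\le\alpha+o(\lambda^{-2})$. The probability on the right of (4.12) is $O(\lambda^{-2})$ by (4.5). If $\Lambda_L\le\Lambda-\lambda^{-3/2}$, the whole right side is therefore at most $\alpha$.

Suppose that $\Lambda_L>\Lambda-\lambda^{-3/2}$. Put $k_1=\lfloor L(1-2/\lambda)\rfloor$ and $k_2=\lfloor L(1-1/\lambda)\rfloor$. As $v_j$ is non-increasing,

$$(L-k_2)\big(F(1,\lambda)-F(v_{k_2},\lambda)\big)\le LF(1,\lambda)-\Lambda_L\le2\lambda^{-3/2}.$$

Hence $F(v_{k_2},\lambda)/F(1,\lambda)\to1$, which forces $v_{k_2}\to1$. The pairs with $2^{k_2}y_ay_b>1$ thus contribute at most $(1-v_{k_2})/(2B)=o(\lambda^{-2})$ to $\mathbf E\nu(B)$.

The remaining pairs can collide only at levels $j>k_2$. For such $j$ we have $\mathbf P(a\sim_jb\mid\mathcal F_{k_1})\le2^{k_1-j}\mathbf 1(a\sim_{k_1}b)$. Given $\mathcal F_{k_1}$, the expected number of their $B$-collisions is therefore at most $U/(2B)$, where

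$$U=2^{k_1}\sum_{a\ne b}y_ay_b\,\mathbf 1(a\sim_{k_1}b,\ 2^{k_2}y_ay_b\le1).$$

Here $\mathbf EU\le1$, and $\operatorname{Var}U\le C2^{k_1-k_2}\to0$ by Lemma 5.2. Further, $\Lambda_L-\Lambda_{k_1}\le C/\lambda$, so $\mathbf P(A_{k_1}^c)\to1-\alpha$. Since $A_L^c\subset A_{k_1}^c\in\mathcal F_{k_1}$,

$$\mathbf P(\nu(B)\ge1,\ A_L^c)\le\frac{\mathbf E\,U\mathbf 1(A_{k_1}^c)}{2B}+o(\lambda^{-2})\le\frac{1-\alpha+o(1)}{(1-\eta)\lambda^2}.$$

As $\eta$ is arbitrary, (4.11) and (4.12) give the upper bound.

*Lower bound.* Fix $\eta>0$, and let $K$ be an integer with

$$K\sim K_0:=\frac{2^{L/2}}{\lambda\sqrt{1+\eta}}.$$

Let $w$ be the standardization of a vector with $K$ ones and $n-K$ zeros, so that all $y_a\le1/K$. Put $k=\lfloor L-\sqrt L\rfloor$. For $j<k$ we have $2^j\le K^2$, and hence $v_j\ge1-1/K$. By (4.1), (4.9) and (4.11),

$$\mathbf P(A_k)=\alpha+o(\lambda^{-2}).$$

Let $M_j$ count the pairs of ones that share a cell of level $j$, and put $M=M_{L-1}$. By (4.2),

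$$\mathbf EM\sim\mu:=\frac1{(1+\eta)\lambda^2},\qquad\mathbf EM(M-1)\le(1+o(1))\mu^2.\tag{4.13}$$

Also $\mathbf E(M\mid\mathcal F_k)/\mathbf EM=M_k/\mathbf EM_k$. This ratio tends to one in $L^2$, because $\mathbf EM_k\to\infty$ and $\operatorname{Var}M_k\le C\,\mathbf EM_k$ by Lemma 5.2. Using $\mathbf 1(M=1)\ge M-M(M-1)$, we find

$$\mathbf P(M=1,\ A_k^c)\ge(1-\alpha+o(1))\mu.$$

On $\{M=1\}$, one cell of level $L-1$ contains two ones, and $K-2$ cells contain a single one. With $N=2^{L-1}$ this gives

$$n\|P_{L-1}\omega\|^2=\frac{N(K\pm2)}{K(1-K/n)},\qquad T_{L-1}^\circ=\sqrt{N/2}\ \frac{\pm2/K+K/n}{1-K/n}.$$

Thus $|T_{L-1}^\circ|=(\sqrt{1+\eta}+o(1))\lambda$, and by Lemma 4.1 the test rejects, up to a negligible event. Together with (4.10),

$$\mathbf P(\phi^*=1)\ge\alpha+(1-\alpha+o(1))\mu.$$

Finally, take i.i.d. standardized Bernoulli errors with success probability $K_0/n$. The number of successes is $K_0(1+O(K_0^{-1/3}))$, except with the negligible probability $K_0^{-1/3}$. So the last bound holds for these errors too. Letting $\eta\to0$ completes the proof. □

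For Remark 3.1, replace $\lambda$ by $z$ in $K_0$ and $\mu$. Then (4.13) gives $\mathbf P(M=1)\ge\mu-\mu^2-o(1)$. On $\{M=1\}$ we have $|T_{L-1}|>z$ up to a negligible event, and we let $\eta\to0$.

### 4.6. Proof of Theorem 3.2

By Proposition 4.1 and (4.5), $\mathbf P(\phi^*=1)=1-e^{-\Lambda_L}+o(1)$. In view of (4.11), it remains to check that

$$F(v,\lambda)/F(1,\lambda)=L^{v-1}+o(1)\qquad\text{uniformly in }v\in[0,1].$$

For $1-v\le\lambda^{-3/2}$, Mills' ratio shows that the left side is

$$(1+o(1))\exp\{-(1+o(1))(1-v)\log L\},$$

which gives the claim. For smaller $v$, both sides are $o(1)$ by monotonicity. □

### 4.7. Proof of Theorem 3.3

Here $\mathbf P$ is the law of the i.i.d. errors, and $l_n=\log\log n$. We use two classical facts.

(a) If $H$ is slowly varying, then $\mathbf E|\xi_1|<\infty$, and there are $b_n\to\infty$ with $b_n^2\sim nH(b_n)$ and $n\mathbf P(|\xi_1|>b_n)\to0$ such that $b_n^{-2}\sum_{a\le n}\xi_a^2\to1$ in probability (Feller 1971, Sections VII.7 and XVII.5).

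(b) If $\max_{a\le n}\xi_a^2/\sum_{a\le n}\xi_a^2\to0$ in probability, then $H$ is slowly varying (O'Brien 1980).

In case (a) it follows that $b_n=n^{1/2+o(1)}$ and $b_n^2\ge cn$ for some $c>0$. Also $\bar\xi$ converges, and $S^2/b_n^2$ tends in probability to a positive constant.

Since $\mathbf P(S=0)\to0$ and $D\le1$, Theorem 3.2 shows that the size tends to $\alpha$ if and only if $D(w)\to1$ in probability. By the monotonicity of $v_j$, this is equivalent to

$$l_n\,(1-v_{\lfloor\tau L\rfloor})\to0\quad\text{in probability, for every }\tau\in(0,1).\tag{4.14}$$

Put $W(\tau)=\sum_ay_a\mathbf 1(y_a>n^{-\tau})$. From the identity

$$1-v_j=\sum_ay_a^2+\sum_{a\ne b}y_ay_b\mathbf 1(2^jy_ay_b>1)$$

and from (A), we get for large $n$

$$1-v_{\lfloor\tau L\rfloor}\le W(\tau)^2+n^{-\tau},\qquad W(2/5)^2\le1-v_{\lfloor0.9L\rfloor}.\tag{4.15}$$

*Sufficiency.* Under (3.2) the function $H$ is slowly varying. Fix $\tau$ and put $\epsilon=(1-\tau)/3$. By (a), with probability tending to one,

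$$W(\tau)\le Cb_n^{-2}\sum_a\xi_a^2\mathbf 1(n^\epsilon<|\xi_a|\le b_n).$$

The right side has expectation at most $C(1-H(n^\epsilon)/H(b_n))$. This is $o(l_n^{-1/2})$ by a bounded number of applications of (3.2). Now (4.15) gives (4.14).

*Necessity.* By (4.14), $\max_ay_a\to0$ in probability. Moreover,

$$\max_a\xi_a^2\Big/\sum_a\xi_a^2\le2\max_ay_a+2/n.$$

So the hypothesis of (b) holds along the powers of two. It then holds for all $n$, since every sample is covered by two blocks whose length is the largest power of two not exceeding $n$. Thus $H$ is slowly varying and (a) applies.

With probability tending to one,

$$Z_n:=b_n^{-2}\sum_a\xi_a^2\mathbf 1(|\xi_a|>n^{1/3})\le CW(2/5).$$

By (4.14) and (4.15), $l_n^{1/2}Z_n\to0$ in probability. This has two consequences.

First, $b_n^{-2}\sum_a\xi_a^2\mathbf 1(|\xi_a|\le n^{1/3})\to1$ in probability. Fatou's lemma gives $\liminf nH(n^{1/3})/b_n^2\ge1$.

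Second, the part of $Z_n$ coming from $|\xi_a|\le n^{4/9}$ has the bounded mean

$$\mu_n=n\big(H(n^{4/9})-H(n^{1/3})\big)/b_n^2$$

and variance at most $n^{8/9}b_n^{-2}\mu_n=O(n^{-1/9})$. Hence $\mu_n=o(l_n^{-1/2})$.

Together these give $H(n^{4/9})/H(n^{1/3})=1+o(l_n^{-1/2})$ along the powers of two. For large $x$, choose such an $n$ with $n\le x^3<2n$. Then $x^{5/4}\le n^{4/9}$, and so

$$H(x^{5/4})/H(x)=1+o\big((\log\log x)^{-1/2}\big).$$

Four iterations yield (3.2). □

### 4.8. Proof of Theorem 3.4

We return to $\mathbf P_w$ and a general threshold $t$. Let $\Pi$ be the projector onto the part of $\mathcal L$ orthogonal to the constants. Up to scale, $\widehat e=\omega-\Pi\omega$. The covariance matrix of $\omega$ is at most $\mathrm{Id}/(n-1)$, so

$$\mathbf E\|\Pi\omega\|^2\le2d/n,\qquad\mathbf E\|\Pi P_j\omega\|^2\le2d/n.$$

Put $\gamma=1-\|\Pi\omega\|^2$ and $R_j=n\|P_j\Pi\omega\|^2-2n\langle\Pi P_j\omega,\Pi\omega\rangle$. Then (4.4) holds for $\widetilde T_j$ with $\kappa=0$. Moreover, $\mathbf E(\gamma-1)^2\le2d/n$ and $\mathbf E|R_j|\le6d$.

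By Markov's inequality, the conclusion of Lemma 4.1 holds for $\widetilde T_j$ outside an event of probability $O(dt^{-1/2})$. This lemma is the only link between the statistics and the forms $Q_j$. Hence (4.9) is unchanged, and (4.10) holds up to events of probability $o(1)$. The argument for (4.11) shows that the Gaussian quantile $\widetilde\lambda$ satisfies $LF(1,\widetilde\lambda)\to\Lambda$. Sections 4.6 and 4.7 now apply without change. □

## 5. Appendix

### 5.1. Quadratic forms under a random permutation

In this subsection $n\ge6$.

**Lemma 5.1.** *Let $z$ be a uniform rearrangement of $n$ numbers with $\sum z_i^2\le1$ and $|\sum z_i|\le2$. Suppose that at most $k\le2n$ of the coefficients $g_{il}$, $i<l$, are non-zero, and that $|g_{il}|\le2$. Then*

$$\mathbf E\Big(\sum_{i<l}g_{il}z_iz_l\Big)^2\le Ck/n^2.$$

*Proof.* The sums of $z_a^2z_b^2$, $z_a^2z_bz_c$ and $z_az_bz_cz_d$ over distinct indices are fixed polynomials in the first four power sums. They are therefore bounded. Consequently $\mathbf Ez_1^2z_2^2\le Cn^{-2}$, and the expected product of two different terms is $O(n^{-3})$. The total is at most $C(kn^{-2}+k^2n^{-3})$. □

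**Lemma 5.2.** *Divide $n$ items uniformly at random into cells of size $m$. Let $J_{ab}$ indicate that $a$ and $b$ share a cell, and put $\pi=(m-1)/(n-1)$. For any $g_{ab}\ge0$,*

$$\operatorname{Var}\sum_{a<b}g_{ab}J_{ab}\le C\pi\sum_{a<b}g_{ab}^2.$$

*Proof.* The sum $\sum_{b\neq a}J_{ab}$ is constant. So two indicators with one common index have covariance $-\pi(1-\pi)/(n-2)\le0$. The sum of all the indicators is constant too. So two indicators with no common index have covariance $\pi(1-\pi)/\binom{n-2}2$. The variance is therefore at most

$$\pi\sum g_{ab}^2+\pi\Big(\sum g_{ab}\Big)^2\Big/\binom{n-2}2,$$

and the Cauchy–Schwarz inequality completes the proof. □

### 5.2. Gaussian approximation for quadratic forms in signs

By the hypercontractive inequality of Bonami (1970), every polynomial $R$ of degree at most two in independent fair signs satisfies

$$\|R\|_k\le(k-1)\|R\|_2,\qquad k\ge2,\tag{5.1}$$

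where $\|R\|_k=(\mathbf E|R|^k)^{1/k}$.

Let $Q=\sum_{p<q}a_{pq}\varepsilon_p\varepsilon_q$ with $a_{pq}=a_{qp}$, and let $v=\mathbf EQ^2$. Define

$$\ell_q=\sum_{p<q}a_{pq}\varepsilon_p,\qquad h_q=\sum_{p\ne q}a_{pq}\varepsilon_p,\qquad\Gamma=\sum_q\ell_qh_q.$$

Then $Q=\sum_q\varepsilon_q\ell_q$ and $\mathbf E\Gamma=v$. Put

$$\rho=\|\Gamma-v\|_2+\sum_q\|\ell_q\|_2\|h_q\|_2^2.\tag{5.2}$$

The next lemma rests on discrete integration by parts, as in Nourdin, Peccati and Reinert (2010). The use of $\ell_q$ allows the first sign in each cell to have a large influence. The weight $|x|^k$ makes the bound useful in the tails.

**Lemma 5.3.** *Let $v\le2$ and $k\ge1$. Let $g$ be bounded with three bounded continuous derivatives, and suppose that $|g''(x)|+|g'''(x)|\le A|x|^k$. Then*

$$|\mathbf Eg(Q)-\mathbf Eg(\sqrt vZ)|\le C_kA\rho.$$

*Proof.* Let $Q_s=\sqrt s\,Q+\sqrt{(1-s)v}\,Z$, with $Z$ independent of the signs. Gaussian integration by parts gives

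$$\frac d{ds}\mathbf Eg(Q_s)=\frac1{2\sqrt s}\sum_q\mathbf E\,\varepsilon_q\ell_qg'(Q_s)-\frac v2\,\mathbf Eg''(Q_s).$$

Neither $\ell_q$ nor $Q_s-\sqrt s\,\varepsilon_qh_q$ depends on $\varepsilon_q$. By Taylor's formula,

$$\mathbf E\,\varepsilon_q\ell_qg'(Q_s)=\mathbf E\,\varepsilon_q\ell_q\big[g'(Q_s)-g'(Q_s-\sqrt s\,\varepsilon_qh_q)\big]=\sqrt s\,\mathbf E\,\ell_qh_qg''(Q_s)+r_q,$$

where $|r_q|\le sA\,\mathbf E|\ell_q|h_q^2(|Q_s|+|h_q|)^k$. Since $\|h_q\|_2^2\le v\le2$, Hölder's inequality and (5.1) give

$$|r_q|\le C_ksA\|\ell_q\|_2\|h_q\|_2^2,\qquad|\mathbf E(\Gamma-v)g''(Q_s)|\le C_kA\|\Gamma-v\|_2.$$

The derivative is thus at most $C_kA\rho$ in modulus. Integrate over $s\in(0,1)$. □

### 5.3. A family of dependent events

The last lemma is a version of the argument of Freedman (1974).

**Lemma 5.4.** *Let $(\mathcal G_j)$ be a filtration, let $E_j\in\mathcal G_{j+1}$ for $j<k$, and put $p_j=\mathbf P(E_j\mid\mathcal G_j)$. Suppose that $\prod_{j<k}(1-p_j)\in[c_-,c_+]$ with probability at least $1-\delta$, where $0<c_-\le1$. Then*

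$$c_--\delta\le\mathbf P(\text{no }E_j\text{ occurs})\le c_++\delta.$$

*Proof.* Let $E_j'=E_j\cap\{\prod_{i\le j}(1-p_i)\ge c_-\}$ and $p_j'=\mathbf P(E_j'\mid\mathcal G_j)$. The variable

$$R=\prod_{j<k}\frac{1-\mathbf 1(E_j')}{1-p_j'}$$

has mean one by successive conditioning, and $0\le R\le1/c_-$. On the event $\Omega$ of the hypothesis, the primed and unprimed quantities agree. Hence

$$\frac{\mathbf P(\text{no }E_j,\ \Omega)}{c_+}\le\mathbf ER=1\le\frac{\mathbf P(\text{no }E_j)+\delta}{c_-},$$

which gives both bounds. □
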